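\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmin}{argmin}

\title{Minimax pooling of likelihood-free posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Likelihood-free analyses of one data set give different posteriors when they use different summary statistics or discrepancies, and pooling these posteriors can improve on each of them. Existing theory finds the best scalar weight for two asymptotically Gaussian posteriors. It protects against an incompatible summary only when the other is known to be compatible. We determine the exact minimax risk of pooling any number of posteriors, over all linear and nonlinear rules, when an unknown subset may be arbitrarily wrong and the rest obey only second-moment bounds. Cross-covariances may be known, partly known or unknown. The risk is the value of a convex program, and an explicit pool attains it, both in finite samples and asymptotically with estimated covariances. No Bernstein--von Mises theorem is needed. For Gaussian errors we also find the leading constant of the minimax risk as the effective dimension grows.
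\end{abstract}

\section{Introduction}

Many scientific models can be simulated even though their likelihood cannot be evaluated. Likelihood-free inference (LFI) fits such models by comparing simulated and observed data. Its standard tools include approximate Bayesian computation (ABC; \citealp{sisson}) and Bayesian synthetic likelihood (BSL; \citealp{price}). The comparison is made through summary statistics or a discrepancy, and the resulting posterior depends on which is used. Putting every available summary into one analysis is expensive, and a single summary that the model cannot reproduce may spoil the result.

\citet{fdkn} propose running separate analyses and mixing their posteriors. For two compatible, asymptotically Gaussian posteriors, they derive the weight that minimises the asymptotic risk of the pooled mean. They leave open the treatment of more than two posteriors, nonlinear pools, overlapping summaries, Monte Carlo error, and discrepancy-based posteriors whose means are not known to be asymptotically normal.

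This paper makes three contributions. Firstly, we solve the pooling problem exactly under second-moment conditions. There may be any number of posteriors, any measurable rule may combine them, and none has to be trusted in advance. Theorem~\ref{thm:main} describes all achievable worst-case risks and gives a pool that attains them. Theorem~\ref{thm:asy} carries this over to the asymptotic risk of \citet{fdkn}, with estimated covariances and incompatibility of any size. In their own setting the risk is never larger than that of their optimal weight, and it can be smaller by an arbitrarily large factor.

Secondly, we ask how much more is gained if the reliable posterior means are Gaussian. Theorem~\ref{thm:gauss} gives the sharp leading constant, with an explicit remainder, for an arbitrary joint covariance. This constant is in general larger than the usual lower bound obtained by comparing two candidate sets of reliable posteriors.

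Lastly, we treat pools of different algorithms, where the set of failed analyses may depend on the data. Theorem~\ref{thm:random} shows that the exact minimax risk is then the value of one semidefinite program involving only marginal covariances.

Section~\ref{sec:setup} gives the setting and reviews earlier work. Section~\ref{sec:opt} contains the optimality theory and examples. Section~\ref{sec:types} considers posteriors of different types, and Section~\ref{sec:disc} discusses limitations. Proofs are in the Appendix.

\section{Likelihood-free inference and pooled posteriors}\label{sec:setup}

\subsection{Likelihood-free posteriors}

We observe a sample of size $n$ and wish to estimate $\theta_0\in\R^d$. We run $k$ likelihood-free analyses and obtain posteriors $\widetilde\pi_1,\dots,\widetilde\pi_k$. Let $\bar\theta_j$ be the mean of $\widetilde\pi_j$ as actually computed, so that it includes any Monte Carlo error, and put $X=(\bar\theta_1^\top,\dots,\bar\theta_k^\top)^\top$.

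A summary is called compatible if the model can reproduce its limiting value \citep{marin}. For compatible summaries, under regularity conditions, $\sqrt n(\bar\theta_j-\theta_0)\Rightarrow N(0,\Sigma_j)$, and the rescaled posterior is asymptotically Gaussian with the same covariance \citep{fmrr}. We assume nothing about the mean of an incompatible posterior.

\subsection{Combining posteriors}

For $k=2$, the linear opinion pool \citep{stone} is $(1-\omega)\widetilde\pi_1+\omega\widetilde\pi_2$. Suppose that $\sqrt n(X-(\theta_0^\top,\theta_0^\top)^\top)\Rightarrow N(0,\Gamma)$ and that the loss is locally a quadratic form with matrix $H$. The pooled mean then has asymptotic risk
\begin{equation}\label{eq:old}
\cR_0(\omega)=\tr(HW_\omega\Gamma W_\omega^\top),\qquad W_\omega=[(1-\omega)I,\ \omega I].
\end{equation}
Lemma~1 of \citet{fdkn} minimises \eqref{eq:old} over $\omega\in[0,1]$. Their Lemma~2 shows that a weight which ignores the cross-covariance still does as well as either posterior, provided the cross-covariance is small. Their Corollary~1 discards $\widetilde\pi_2$ when its mean converges to a wrong value and $\widetilde\pi_1$ is known to be compatible.

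We call any Borel map $f:\R^{kd}\to\R^d$ a \emph{pool}. It yields a pooled posterior with mean $f(X)$ if the components are shifted to $f(X)$ before they are mixed, which is the recentring device of \citet{fdkn}. Like them, we assess a pooled posterior by the risk of its mean.

\subsection{Related work}

When every input is reliable, the best linear combination is well understood. With known joint covariance it is generalised least squares; see \citet{lavancier}. With unknown cross-covariances, \citet{gao} and \citet{leonardos} compute minimax linear rules. \citet{yao} combine likelihood-free posteriors by stacking on data simulated from the model.

When some inputs may be wrong, \citet{cheng} study shrinkage between a trusted estimator and a suspect one, and \citet{minsker} combines estimators by their geometric median. In secure state estimation, \citet{mishra} obtain error bounds from the sensors common to two candidate sets, and \citet{ren} use Chebyshev centres to optimise large-deviation rates. Methodologically, the closest work is that of \citet{cai} and \citet{jn}. They estimate a scalar functional over a union of convex sets by combining rules designed for pairs of sets, and their general guarantees hold up to factors logarithmic in the number of sets. We are not aware of an exact result for correlated vector estimators with an unknown reliable subset.

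\section{Optimality of pooled posteriors}\label{sec:opt}

We write $\|u\|_K^2=u^\top Ku$, and $\preceq$ denotes the positive semidefinite order. The matrix $H\succ0$ is fixed. For $x\in\R^{kd}$ and $A\subseteq\{1,\dots,k\}$, the vector $x_A$ collects the blocks $x_j\in\R^d$ with $j\in A$. A vector in $\R^d$ is added to a stacked vector block by block. Thus $x_A-\theta=x_A-J_A\theta$, where $J_A$ stacks $|A|$ identity matrices. For a matrix $\Gamma$ whose principal submatrix $\Gamma_A$ is positive definite, put
\begin{equation}\label{eq:gls}
V_A=(J_A^\top\Gamma_A^{-1}J_A)^{-1},\qquad W_A=V_AJ_A^\top\Gamma_A^{-1}.
\end{equation}
These are the covariance and the weights of generalised least squares on $A$.

\subsection{Defining optimal pools}

The analyst specifies a family $\cA$ of $N$ nonempty subsets of $\{1,\dots,k\}$. At least one $A\in\cA$ is believed to consist of reliable posteriors, but it is not known which. For example, if at most $s$ posteriors may be incompatible, then $\cA$ consists of all sets of size $k-s$.

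For each $A$, knowledge of second moments is described by a compact convex set $\cG_A$ of positive semidefinite matrices of order $d|A|$, containing at least one positive definite matrix. We write $\sigma_A(K)=\max_{\Gamma\in\cG_A}\tr(K\Gamma)$. Two cases are of most interest:
\begin{itemize}
\item[(J)] the joint covariance is available, and $\cG_A=\{\Gamma_A\}$;
\item[(M)] only the marginal covariances $\Sigma_j\succ0$ are available, as when we have only posterior draws, and $\cG_A$ consists of all positive semidefinite matrices with these diagonal blocks.
\end{itemize}

Let $\cP_A$ be the set of laws of $e\in\R^{kd}$ such that $\E[e_Ae_A^\top]\preceq\Gamma$ for some $\Gamma\in\cG_A$. The blocks outside $A$ are unrestricted and may depend on $e_A$. The worst-case risk of a pool is
\[
R_A(f)=\sup_{\theta\in\R^d}\ \sup_{\cP_A}\ \E\|f(\theta+e)-\theta\|_H^2 .
\]
Since $\Gamma$ is only an upper bound, the true covariance may be singular, as can happen with overlapping summaries.

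We assume throughout that any two members of $\cA$ intersect. This is necessary. If $A$ and $A'$ are disjoint, the blocks in $A$ can all report $\theta$ while those in $A'$ all report an arbitrarily distant $\theta'$, so $R_A(f)$ and $R_{A'}(f)$ cannot both be finite.

A pair $(A,\theta)$ explains the reported means $x$ by attributing the errors $x_A-\theta$ to the reliable posteriors. The next definition requires that competing explanations cannot be far apart unless their errors are large.

\begin{definition}[Certificate]
A family $\Phi=(\Phi_A)_{A\in\cA}$ of continuous functions $\Phi_A:\R^{d|A|}\to\R$ is a \emph{certificate} if
\begin{equation}\label{eq:cert}
\sum_i\lambda_i\|\theta_i-\theta_\lambda\|_H^2\le\sum_i\lambda_i\Phi_{A_i}(x_{A_i}-\theta_i),\qquad \theta_\lambda=\sum_i\lambda_i\theta_i,
\end{equation}
for every $x$, every finite list of pairs $(A_i,\theta_i)\in\cA\times\R^d$, and every probability vector $\lambda$. We write $\cK$ for the set of families $K=(K_A)_{A\in\cA}$ of positive semidefinite matrices for which $\Phi_A=\|\cdot\|_{K_A}^2$ is a certificate.
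\end{definition}

Condition \eqref{eq:cert} is linear in $K$, so $\cK$ is closed and convex. A certificate defines the pool
\begin{equation}\label{eq:pool}
f_\Phi(x)=\argmin_{a\in\R^d}\ \sup_{A\in\cA,\ \theta\in\R^d}\big\{\|a-\theta\|_H^2-\Phi_A(x_A-\theta)\big\},
\end{equation}
which we denote by $f_K$ when $\Phi$ comes from $K\in\cK$.

\begin{lemma}\label{lem:pool}
For any certificate, \eqref{eq:pool} has a unique solution, $f_\Phi$ is Borel, and
\begin{equation}\label{eq:path}
\|f_\Phi(x)-\theta\|_H^2\le\Phi_A(x_A-\theta)\qquad\text{for all }x,\ \theta\text{ and }A\in\cA.
\end{equation}
\end{lemma}

The proof uses the ball-intersection argument behind the extension theorem of \citet{kirszbraun}. Our main result is that quadratic certificates lose nothing: every pool is matched by some $f_K$, for all $A$ at once.

\begin{theorem}\label{thm:main}
Let $r_A\in[0,\infty)$ for $A\in\cA$. There is a pool $f$ with $R_A(f)\le r_A$ for all $A$ if and only if there is $K\in\cK$ with $\sigma_A(K_A)\le r_A$ for all $A$. In that case $f_K$ is such a pool. In particular,
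\begin{equation}\label{eq:rho}
\min_f\ \max_{A\in\cA}R_A(f)=\rho:=\min_{K\in\cK}\ \max_{A\in\cA}\sigma_A(K_A)<\infty .
\end{equation}
\end{theorem}

To interpret $f_K$, put $M_A=J_A^\top K_AJ_A$. Taking $x=0$ and $\theta_i=\pm u$ in \eqref{eq:cert} shows that $M_A\succeq H$, and the inequality becomes strict if $K$ is multiplied by any factor above one. When it is strict, completing the square gives
\[
f_K(x)=\argmin_a\max_{A\in\cA}\Big\{\|a-t_A\|^2_{(H^{-1}-M_A^{-1})^{-1}}-\|x_A-t_A\|_{K_A}^2\Big\},\qquad t_A=M_A^{-1}J_A^\top K_Ax_A .
\]
Each candidate set proposes a matrix-weighted mean $t_A$, and a proposal is discounted when the posteriors behind it disagree.

\subsection{Asymptotic framework}

Let $e_n=\sqrt n(X-\theta_0)$. Both $\theta_0$ and the data distribution may vary with $n$. Following \citet{fdkn}, we use trimmed asymptotic risk, here with the more demanding upper limit:
\[
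\cR(\widehat\theta)=\lim_{\nu\to\infty}\limsup_{n\to\infty}\E\min\{nL(\theta_0,\widehat\theta),\nu\}.
\]

\begin{assumption}\label{as:loss}
$L(\theta_0,\theta)=\ell(\theta-\theta_0)$, where $\ell\ge0$ is Borel and $\ell(u)=\|u\|_H^2+o(\|u\|^2)$ as $u\to0$.
\end{assumption}

\begin{assumption}\label{as:mom}
For some $A\in\cA$, the sequence $e_{n,A}$ is tight, and each of its weak limit points $Z$ satisfies $\E[ZZ^\top]\preceq\Gamma$ for some $\Gamma\in\cG_A$.
\end{assumption}

\begin{assumption}\label{as:est}
For every $A\in\cA$, a compact estimate $\widehat\cG_A$ is within Hausdorff distance $o_p(\eta_n)$ of $\cG_A$, where $\eta_n\downarrow0$ is a chosen positive sequence.
\end{assumption}

Assumption~\ref{as:loss} holds for the losses of \citet{fdkn}, with $H$ equal to half the Hessian. Assumption~\ref{as:mom} replaces their central limit and Bernstein--von Mises conditions, and does not require convergence in distribution. Assumption~\ref{as:est} holds for any convergent estimates if $\eta_n$ decreases slowly enough. Their limits need to be correct bounds only for the set in Assumption~\ref{as:mom}.

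Let $\|K\|^2=\sum_A\tr(K_A^2)$, let $\widehat\sigma_A$ correspond to $\widehat\cG_A$, and define
\[
\widehat K=\argmin_{K\in\cK}\Big\{\max_A\widehat\sigma_A(K_A)+\eta_n\|K\|^2\Big\},\qquad\widehat\theta=f_{\widehat K}(X).
\]
Write $K^\star$ for the minimiser of least norm in \eqref{eq:rho}.

\begin{theorem}\label{thm:asy}
(i) Under Assumptions \ref{as:loss}--\ref{as:est}, $\cR(\widehat\theta)\le\sigma_A(K_A^\star)\le\rho$.

(ii) For every sequence of pools $f_n$,
\[
\lim_{\nu\to\infty}\liminf_{n\to\infty}\ \max_{A\in\cA}\ \sup_{\theta}\ \sup_{\cP_A}\ \E\min\big\{n\|f_n(\theta+e/\sqrt n)-\theta\|_H^2,\nu\big\}\ge\rho .
\]
\end{theorem}

Part (i) allows the incompatible posteriors any bias, including biases of order $n^{-1/2}$ that no test can detect consistently.

The lower bound cannot be avoided in general by using features of the posteriors other than their means. Take summaries $S_j=\theta+e_j/\sqrt n$, the synthetic likelihood $N(\theta,\Sigma_j/n)$ and a flat prior. The posteriors are $N(S_j,\Sigma_j/n)$, so every function of them is a function of $X$.

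\subsection{Computing the pool}

The set $\cK$ is defined by infinitely many constraints. The next result reduces them to finitely many.

\begin{lemma}\label{lem:comp}
(i) If $H_1,\dots,H_k\succeq0$ satisfy
\begin{equation}\label{eq:split}
\sum_{j\in A\cap A'}H_j\succeq H\qquad\text{for all }A,A'\in\cA,
\end{equation}
then $K_A=\diag(H_j:j\in A)$ defines a member of $\cK$.

(ii) Let $m\ge2$. If continuous functions $\Phi_A$ satisfy \eqref{eq:cert} for all lists of length $m$ with equal weights, repetitions allowed, then $\frac m{m-1}\Phi$ is a certificate.

(iii) Let $d=1$ and $H=1$. Then $K\in\cK$ if and only if, for all $A,A'\in\cA$, there is $w\in\R^k$ supported on $A\cap A'$ with $\sum_jw_j=1$, $w_Aw_A^\top\preceq K_A$ and $w_{A'}w_{A'}^\top\preceq K_{A'}$.
\end{lemma}

Let $\rho_m$ be the value of \eqref{eq:rho} when only the constraints in (ii) are imposed. These are at most $N^m$ linear matrix inequalities of order $(k+m)d$. In cases (J) and (M), $\rho_m$ is therefore the value of a semidefinite program, and
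\[
\rho_m\le\rho\le\frac m{m-1}\rho_m
\]
whatever $k$, $d$ and the covariances may be. For $d=1$, part (iii) gives an exact semidefinite program.

When all posteriors are reliable, the answer can be compared directly with \eqref{eq:old}.

\begin{corollary}\label{cor:comp}
Suppose that $A=\{1,\dots,k\}$ is the only member of $\cA$.

(i) In case (J), $\rho=\tr(HV_A)$. For $k=2$ and every $\omega$, $\rho\le\cR_0(\omega)$, strictly unless $W_\omega=W_A$.

(ii) In case (M), $\rho=\max\{\tr(HC):0\preceq C\preceq\Sigma_j\text{ for all }j\}$. Hence $\rho\le\min_j\tr(H\Sigma_j)$, strictly unless some $\Sigma_j$ satisfies $\Sigma_j\preceq\Sigma_i$ for all $i$.

In both cases the minimax risk over all pools is unchanged if $e$ is required to be centred Gaussian.
\end{corollary}

The upper bounds here belong to the linear theory cited in Section~2.3. The corollary shows that nonlinear pools cannot improve on them. Part (ii) also gives the guarantee of Lemma~2 of \citet{fdkn} with no condition on the cross-covariance.

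\subsection{Examples}

\subsubsection{Example: complementary summaries}

Let $d=k=2$, $H=I$, $\Sigma_1=\diag(\varepsilon,1)$ and $\Sigma_2=\diag(1,\varepsilon)$, where $0<\varepsilon<1$. Whatever the cross-covariance, the coordinates of a linear opinion pool have asymptotic standard deviations at least $\omega-(1-\omega)\sqrt\varepsilon$ and $1-\omega-\omega\sqrt\varepsilon$. These add up to $1-\sqrt\varepsilon$. By Corollary~\ref{cor:comp}(ii), in case (M),
\[
\min_\omega\cR_0(\omega)\ge\tfrac12(1-\sqrt\varepsilon)^2,\qquad\text{whereas}\qquad\rho=2\varepsilon .
\]

Now take three posteriors of each kind, and allow any one of the six to be incompatible. Every linear pool with fixed weights has infinite worst-case risk, and each compatible posterior has risk $1+\varepsilon$. Condition \eqref{eq:split} holds with $H_j=\diag(1,0)$ for the first kind and $H_j=\diag(0,1)$ for the second. Hence $\rho\le5\varepsilon$.

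\subsubsection{Example: three correlated posteriors}

Let $d=1$, $H=1$ and $k=3$, let $\cA$ consist of the three pairs, and consider case (J). By Lemma~\ref{lem:comp}(iii), the only constraints are $K_A\succeq\diag(1,0)$ and $K_A\succeq\diag(0,1)$. The least trace of a matrix dominating both $aa^\top$ and $bb^\top$ is $\|b\|^2+\tr(aa^\top-bb^\top)_+$, where $(\cdot)_+$ is the positive part. We apply this to the columns of $\Gamma_A^{1/2}$. Theorem~\ref{thm:main} then shows that the achievable risk bounds are exactly those with
\[
r_{\{i,j\}}\ge\tfrac12(\Gamma_{ii}+\Gamma_{jj})+\tfrac12\sqrt{(\Gamma_{ii}+\Gamma_{jj})^2-4\Gamma_{ij}^2}\qquad\text{for each pair }\{i,j\}.
\]

\subsection{Detectably incompatible summaries}

The value $\rho$ includes the cost of incompatibility that cannot be detected. When incompatibility can be detected, we would like to match an oracle that knows all the compatible posteriors.

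Theorem~\ref{thm:main} shows that this cannot be done uniformly. In the setting of \citet{fdkn} with a trusted first summary, $\cA=\{\{1\},\{1,2\}\}$. Putting $A=\{1\}$ and $\theta=x_1$ in \eqref{eq:path} forces $f_K(x)=x_1$. Thus, in case (J), any pool with $R_{\{1\}}(f)<\infty$ has $R_{\{1,2\}}(f)\ge\tr(H\Sigma_1)$.

We can, however, approach the oracle pointwise while keeping a uniform bound. We combine consistent selection, in the spirit of \citet{andrews}, with limited translation \citep{efron}. Let $c_n\to\infty$ and put
\[
\widehat A=\{j:\sqrt n\|\bar\theta_j-\widehat\theta\|\le c_n\}.
\]
Let $\check\theta$ be the generalised least squares estimate on $\widehat A$, computed from a covariance estimate $\widehat\Gamma$, and set $\check\theta=\widehat\theta$ if this is undefined. For $\tau\in[0,\infty]$, let $\widehat\theta_\tau$ be the projection of $\check\theta$, in the norm $\|\cdot\|_H$, onto the ball of radius $\tau/\sqrt n$ about $\widehat\theta$.

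\begin{corollary}\label{cor:adapt}
Under Assumptions \ref{as:loss}--\ref{as:est}, $\cR(\widehat\theta_\tau)\le(\sqrt\rho+\tau)^2$. Suppose in addition that, for some $A_0\supseteq A$, we have $e_{n,A_0}\Rightarrow Z$ and $\widehat\Gamma_{A_0}\to_p\Gamma_{A_0}:=\E[ZZ^\top]\succ0$, and that $\|e_{n,j}\|/c_n\to_p\infty$ for $j\notin A_0$. Then
\[
\cR(\widehat\theta_\tau)^{1/2}\le\{\tr(HV_{A_0})\}^{1/2}+\{\E(D-\tau)_+^2\}^{1/2},\qquad D=\|W_{A_0}Z\|_H+\|Z_A\|_{K_A^\star}.
\]
The last term tends to zero as $\tau\to\infty$ and vanishes for $\tau=\infty$.
\end{corollary}

With $c_n=\log n$, the condition on $j\notin A_0$ holds whenever $\bar\theta_j$ converges to a wrong value. So, with $\tau=\infty$, one estimator does at least as well as both Lemma~1 and Corollary~1 of \citet{fdkn}. For $k\ge3$, the trusted summary can be replaced by an unidentified compatible majority.

\subsection{Gaussian posterior means}

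When $N>1$, the hardest laws in $\cP_A$ need not be Gaussian. Fix $\Gamma\succ0$. Let $\rho_G$ be the minimax risk when $\cP_A$ is restricted to laws under which $e_A$ is centred Gaussian with covariance at most $\Gamma_A$. The other blocks remain arbitrary. For $m\ge2$, define
\begin{equation}\label{eq:gamma}
\gamma_m=\max_{A_1,\dots,A_m\in\cA}\ \sup\Big\{\frac1m\sum_{i=1}^m\E\|v_i-\bar v\|_H^2:\ \Cov(e_{A_i}-v_i)\preceq\Gamma_{A_i}\text{ for all }i\Big\}.
\end{equation}
The supremum is over centred Gaussian vectors $(e,v_1,\dots,v_m)$ with $v_i\in\R^d$, and $\bar v=m^{-1}\sum_iv_i$. It is a semidefinite program in their joint covariance. Put
\[
\gamma=\sup_m\gamma_m,\qquad\Lambda=\max_{A,A'\in\cA}\lambda_{\max}(H^{1/2}V_{A\cap A'}H^{1/2}).
\]

\begin{theorem}\label{thm:gauss}
We have $\gamma_2=\max_{A,A'}\tr(HV_{A\cap A'})$ and $\gamma_2\le\gamma\le2\gamma_2$. For every $m\ge2$,
\[
\gamma\le\rho_G\le\Big(1+\frac7m\Big)\gamma_m+15m^4\Lambda\log(2N).
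\]
Hence $\rho_G/\gamma\to1$ along any sequence of problems with $\gamma_2/\{\Lambda\log(2N)\}\to\infty$.
\end{theorem}

The ratio $\gamma_2/\Lambda$ is an effective dimension. A division into a trace term and an eigenvalue term is familiar from robust mean estimation \citep{lugosi}. Here the inputs are dependent and the leading constant is exact.

The upper bound is achieved by a pool $f_\Phi$. Since $\Phi$ is continuous, \eqref{eq:path} gives the same bound for the trimmed risk of $n^{-1/2}f_\Phi(\sqrt nX)$ whenever $e_{n,A}\Rightarrow N(0,\Gamma_A)$.

Pairs of candidate sets do not determine $\gamma$. Let $k=3$, let $\cA$ consist of the pairs, and let $\Gamma$ have diagonal blocks $\Sigma$ and off-diagonal blocks $\Sigma/2$. Then $\gamma_2=\tr(H\Sigma)$. Take independent $\xi_1,\xi_2,\xi_3\sim N(0,\Sigma/2)$, and put $A_i=\{1,2,3\}\setminus\{i\}$, $v_i=2\xi_i$ and $e_j=\sum_{i\ne j}\xi_i$. The constraints in \eqref{eq:gamma} hold with equality, and they give $\gamma_3\ge\frac43\gamma_2$.

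\section{Pooling posteriors from different algorithms}\label{sec:types}

Nothing in Theorems~\ref{thm:main} and~\ref{thm:asy} depends on how the posteriors were produced. They apply to pools of BSL, summary-based ABC and discrepancy-based methods such as Wasserstein ABC \citep{bernton}. For discrepancy-based methods, \citet{legramanti} prove concentration bounds, and \citet{frazier20} gives normal approximations for inner-product norms under high-level conditions.

We need no such approximation. At any fixed $n$, if $\E[e_{n,A}e_{n,A}^\top]$ is dominated by a member of $\cG_A$ for some $A\in\cA$, then \eqref{eq:path} gives
\[
n\,\E\|f_{K^\star}(X)-\theta_0\|_H^2\le\rho .
\]
If the prior has bounded support, these second moments are finite for every algorithm. Under the model they can be estimated, Monte Carlo error included, by rerunning the algorithms on simulated data.

Algorithms can also fail on particular data sets, for instance when a Markov chain does not mix. The reliable set is then random. Let $\cP^\circ$ consist of all joint laws of an error $e$ and a random set $A\in\cA$ such that
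\[
\E\big[e_je_j^\top\mathbf 1\{j\in A\}\big]\preceq\Sigma_j,\qquad j=1,\dots,k,
\]
where $\Sigma_j\succ0$. The set $A$ is unobserved and may depend on $e$ in any way. In this setting the simple certificates of Lemma~\ref{lem:comp}(i) are optimal.

\begin{theorem}\label{thm:random}
We have
\[
\min_f\ \sup_\theta\ \sup_{\cP^\circ}\ \E\|f(\theta+e)-\theta\|_H^2=\min\Big\{\sum_{j=1}^k\tr(H_j\Sigma_j):\ H_j\succeq0\text{ satisfy \eqref{eq:split}}\Big\}.
\]
The left side is attained by $f_K$ with $K_A=\diag(H_j:j\in A)$, for any minimiser on the right.
\end{theorem}

\section{Discussion}\label{sec:disc}

We have found the smallest worst-case risk that any rule for pooling likelihood-free posteriors can achieve under second-moment bounds, together with a rule that achieves it. The result covers any number of posteriors, unknown dependence and an unknown incompatible subset.

Several limitations remain. The guarantees concern the pooled mean, and we make no claim about the coverage of credible sets. The second-moment bounds must be supplied: we have not shown that the covariance of a discrepancy-based posterior bounds the sampling covariance of its mean. The semidefinite programs grow with $N$, which can be exponential in $k$. Finally, the remainder in Theorem~\ref{thm:gauss} is not claimed to be sharp, so the exact Gaussian minimax risk in small dimension remains open for general $\cA$.

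\appendix
\section{Proofs of Main Results}

We begin with a lemma that supplies several lower bounds. It is the usual comparison with a diffuse prior in a location problem.

\begin{lemma}\label{lem:shift}
Let $e\in\R^{kd}$ and $v_1,\dots,v_m\in\R^d$ be jointly distributed random vectors, and put $e^{(i)}=e-v_i$. For every pool $f$,
\[
\max_i\sup_\theta\E\|f(\theta+e^{(i)})-\theta\|_H^2\ge\frac1m\sum_{i=1}^m\E\|v_i-\bar v\|_H^2 .
\]
For $m=2$, $v_1=0$ and $v_2=2v$, the right side is $\E\|v\|_H^2$.
\end{lemma}

\begin{proof}
Let $\ell_\nu(u)=\min\{\|u\|_H^2,\nu\}$. Let $U$ be uniform on $[-T,T]^d$ and independent of everything else. Given $(e,v_1,\dots,v_m)$, the total variation distance between the laws of $U$ and $U+v_i$ tends to zero as $T\to\infty$. By bounded convergence,
\[
\E\ell_\nu\{f(U+e^{(i)})-U\}=\E\ell_\nu\{f(U+e)-U-v_i\}+o(1).
\]
For every $a$,
\[
\frac1m\sum_i\ell_\nu(a-v_i)\ge\min\Big\{\frac1m\sum_i\|v_i-\bar v\|_H^2,\ \frac\nu m\Big\}.
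\]
Average the first display over $i$ and apply the second with $a=f(U+e)-U$. Then let $T\to\infty$, followed by $\nu\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pool}]
Fix $x$ and finitely many pairs $(A_i,\theta_i)$. Let $a^*$ minimise
\[
\max_i\{\|a-\theta_i\|_H^2-\Phi_{A_i}(x_{A_i}-\theta_i)\}.
\]
At $a^*$, zero is a convex combination of the gradients $2H(a^*-\theta_i)$ of the terms attaining the maximum. Thus $a^*=\theta_\lambda$ for a probability vector $\lambda$ supported on those terms. The minimum value is therefore
\[
\sum_i\lambda_i\{\|\theta_\lambda-\theta_i\|_H^2-\Phi_{A_i}(x_{A_i}-\theta_i)\}\le0,
\]
by \eqref{eq:cert}. So the compact balls $\{a:\|a-\theta\|_H^2\le\Phi_A(x_A-\theta)\}$, indexed by $(A,\theta)$, have the finite intersection property. They therefore have a common point.

Let $F(a,x)$ be the supremum in \eqref{eq:pool}. We have shown that $F(a,x)\le0$ for some $a$. The function $F(\cdot,x)$ is lower semicontinuous, and it is the sum of $\|a\|_H^2$ and a supremum of affine functions. It therefore has a unique minimiser. At this point $F\le0$, which is \eqref{eq:path}.

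Finally, $F$ is jointly lower semicontinuous, and $f_\Phi$ is locally bounded by \eqref{eq:path} with $\theta=0$. Hence $\min_aF(a,x)$ is lower semicontinuous in $x$. The graph of $f_\Phi$ is then Borel, and so $f_\Phi$ is Borel. The same argument shows that $f_K(x)$ is jointly Borel in $(K,x)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:comp}]
In (i) and (ii), let $(A,\vartheta)$ equal $(A_i,\theta_i)$ with probability $\lambda_i$. The left side of \eqref{eq:cert} is $\E\|\vartheta-\E\vartheta\|_H^2$.

(i) Put $I_j=\mathbf 1\{j\in A\}$ and $u_j=x_j-\vartheta$, and let primes denote an independent copy. By \eqref{eq:split},
\begin{align*}
\E\|\vartheta-\E\vartheta\|_H^2&=\tfrac12\E\|\vartheta-\vartheta'\|_H^2\le\tfrac12\sum_j\E\big[I_jI_j'\|u_j-u_j'\|_{H_j}^2\big]\\
&=\sum_j\Big\{\E[I_j]\,\E\big[I_j\|u_j\|_{H_j}^2\big]-\big\|\E[I_ju_j]\big\|_{H_j}^2\Big\}\le\E\sum_{j\in A}\|u_j\|_{H_j}^2 .
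\end{align*}

(ii) We use Maurey's sampling argument \citep{pisier}. Apply the assumed inequality to $m$ independent copies of $(A,\vartheta)$ and take expectations. This gives $(1-1/m)\E\|\vartheta-\E\vartheta\|_H^2\le\E\Phi_A(x_A-\vartheta)$.

(iii) If the vectors $w$ exist, then $\theta'-\theta=w_A^\top(x_A-\theta)-w_{A'}^\top(x_{A'}-\theta')$, and so
\begin{equation}\label{eq:pair}
|\theta'-\theta|\le\|x_A-\theta\|_{K_A}+\|x_{A'}-\theta'\|_{K_{A'}} .
\end{equation}
The intervals with centres $\theta_i$ and radii $\|x_{A_i}-\theta_i\|_{K_{A_i}}$ thus intersect pairwise, and so share a point $a$. Since $\sum_i\lambda_i(\theta_i-\theta_\lambda)^2\le\sum_i\lambda_i(\theta_i-a)^2$, inequality \eqref{eq:cert} follows.

Conversely, let $K\in\cK$. Then \eqref{eq:path} implies \eqref{eq:pair}. On the subspace of pairs $(u,u')=(x_A-\theta,x_{A'}-\theta')$, the linear functional $\theta'-\theta$ is well defined, because it equals $u_j-u_j'$ for $j\in A\cap A'$. By the Hahn--Banach theorem it extends to a functional $w^\top u-\widetilde w^\top u'$ bounded in absolute value by $\|u\|_{K_A}+\|u'\|_{K_{A'}}$. Hence $ww^\top\preceq K_A$ and $\widetilde w\widetilde w^\top\preceq K_{A'}$. Comparing coefficients of $x$ shows that $w$ and $\widetilde w$ agree when padded with zeros, so they are supported on $A\cap A'$. Comparing coefficients of $\theta$ gives $\sum_jw_j=1$.
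\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $K\in\cK$, taking expectations in \eqref{eq:path} gives $R_A(f_K)\le\sigma_A(K_A)$.

For the converse, we assume only that $f:\R^{kd}\to\R^d$ has risk at most $r_A$ for all $A$, all $\theta$ and all \emph{finitely supported} laws in $\cP_A$. Measurability of $f$ will not be used.

\emph{Step 1: a quadratic bound at each $\theta$.} Fix $A$ and $\theta$. Consider the pairs
\[
(M,t)=\big(\E[e_Ae_A^\top]-\Gamma,\ \E\|f(\theta+e)-\theta\|_H^2\big),
\]
where $\Gamma\in\cG_A$ and $e$ has any finitely supported law. They form a convex set, which is disjoint from the open convex set $\{M\prec0,\ t>r_A\}$. Separating the two sets gives $K\succeq0$ and $\alpha\ge0$, not both zero, such that $\alpha t-\tr(KM)\le\alpha r_A$ for all these pairs.

If $\alpha=0$, then taking $e=0$ and $\Gamma\succ0$ forces $K=0$, a contradiction. We may therefore take $\alpha=1$, and we write $K_{A,\theta}$ for $K$. Take $e$ to be the point mass at $x-\theta$ and maximise over $\Gamma$. This gives
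\begin{equation}\label{eq:local}
\|f(x)-\theta\|_H^2\le\|x_A-\theta\|^2_{K_{A,\theta}}+r_A-\sigma_A(K_{A,\theta})\qquad\text{for all }x.
\end{equation}
Setting every block of $x$ equal to $\theta$ shows that $\sigma_A(K_{A,\theta})\le r_A$. Since $\cG_A$ contains a positive definite matrix, $K_{A,\theta}$ is bounded in $\theta$.

\emph{Step 2: removing the dependence on $\theta$.} We average as in the Hunt--Stein theorem. Every abelian group admits an invariant mean \citep[Chapter~1]{greenleaf}. That is, there is a positive, translation-invariant linear functional $\mathfrak M$ on all bounded real functions on $\R^d$, with $\mathfrak M(1)=1$. Define $K_A=\mathfrak M(\theta\mapsto K_{A,\theta})$ entry by entry. Then $K_A\succeq0$, and $\tr(K_A\Gamma)\le r_A$ for every $\Gamma\in\cG_A$.

Fix $x$, a list $(A_i,\theta_i)$ and weights $\lambda_i$. For every $\mu\in\R^d$, \eqref{eq:local} gives
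\begin{align*}
\sum_i\lambda_i\|\theta_i-\theta_\lambda\|_H^2&\le\sum_i\lambda_i\|f(x+\mu)-(\theta_i+\mu)\|_H^2\\
&\le\sum_i\lambda_i\|x_{A_i}-\theta_i\|^2_{K_{A_i,\theta_i+\mu}}+\max_Ar_A .
\end{align*}
Applying $\mathfrak M$ in the variable $\mu$ replaces $K_{A_i,\theta_i+\mu}$ by $K_{A_i}$.

\emph{Step 3: removing the constant.} In the resulting inequality, multiply $x$ and every $\theta_i$ by $t$, divide by $t^2$, and let $t\to\infty$. This proves \eqref{eq:cert}, so $K\in\cK$.

Finally, $\cK$ is nonempty, by Lemma~\ref{lem:comp}(i) with $H_j=H$. It is closed, and $\sigma_A(K_A)\ge c\tr K_A$ for some $c>0$. Hence the minimum defining $\rho$ is finite and attained.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:asy}]
(i) Put $G(K)=\max_A\sigma_A(K_A)$. Let $\delta_n$ be the largest Hausdorff distance in Assumption~\ref{as:est}, measured in the Frobenius norm. Replacing $\sigma_A$ by $\widehat\sigma_A$ changes $G(K)$ by at most $\delta_n\|K\|$. The definition of $\widehat K$ therefore gives
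\[
G(\widehat K)+\eta_n\|\widehat K\|^2\le\rho+\eta_n\|K^\star\|^2+\delta_n(\|\widehat K\|+\|K^\star\|).
\]
Since $G(\widehat K)\ge\rho$, it follows that $\|\widehat K\|\le\|K^\star\|+\delta_n/\eta_n$, and then that $G(\widehat K)\le\rho+o_p(1)$. The minimisers of $G$ on $\cK$ form a closed convex set, so the one of least norm is unique. Passing to almost surely convergent subsequences of $\delta_n/\eta_n$, we conclude that $\widehat K\to_pK^\star$.

By \eqref{eq:path} and tightness,
\begin{equation}\label{eq:dom}
n\|\widehat\theta-\theta_0\|_H^2\le\|e_{n,A}\|^2_{\widehat K_A}=\|e_{n,A}\|^2_{K_A^\star}+o_p(1).
\end{equation}
By Assumption~\ref{as:loss}, $nL(\theta_0,\widehat\theta)$ differs from the left side by $o_p(1)$. Fix $\nu$. Choose a subsequence along which the trimmed expectation tends to its upper limit and $e_{n,A}\Rightarrow Z$. That limit is at most $\E\|Z\|_{K_A^\star}^2\le\sigma_A(K_A^\star)$.

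(ii) Suppose that the left side equals $r<\infty$, and put $g_n(x)=\sqrt nf_n(x/\sqrt n)$. For each integer $i\ge1$, choose $n_i$ so that the worst-case risk of $g_{n_i}$, with the loss trimmed at $i$, is at most $r+1/i$. By Tychonoff's theorem, $(g_{n_i})$ has a cluster point $g$, for pointwise convergence, among maps into the one-point compactification of $\R^d$.

Fix $A$, $\theta$, $\nu$ and a finitely supported law in $\cP_A$. The risk trimmed at $\nu$ depends continuously on finitely many values of the map, if the loss at infinity is set to $\nu$. Hence $g$ has trimmed risk at most $r$. Letting $\nu\to\infty$ shows that its untrimmed risk is also at most $r$.

Every $x$ is an atom of some such law, obtained by mixing a small mass at $x$ with a mass at zero. Thus $g$ is finite everywhere. The converse in the proof of Theorem~\ref{thm:main} applies to $g$ and gives $\rho\le r$.
\end{proof}

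\begin{proof}[Proof of Corollary \ref{cor:comp}]
(i) The pool $W_Ax$ has risk at most $\tr(HV_A)$. For the lower bound, let $e\sim N(0,\Gamma)$ and $v=W_Ae$. Then $v$ and $e-v$ are independent and centred Gaussian, so $e-2v$ has the same law as $e$. Lemma~\ref{lem:shift} gives the lower bound $\E\|v\|_H^2=\tr(HV_A)$. The comparison with \eqref{eq:old} follows from
\[
W_\omega\Gamma W_\omega^\top-V_A=(W_\omega-W_A)\Gamma(W_\omega-W_A)^\top .
\]

(ii) The stated maximisation has the semidefinite dual
\[
\min\Big\{\sum_j\tr(H_j\Sigma_j):H_j\succeq0,\ \sum_jH_j\succeq H\Big\}.
\]
Both programs are strictly feasible, so their values are equal and attained. By Lemma~\ref{lem:comp}(i), $\rho$ is at most this value.

For an optimal $C$, take independent $v\sim N(0,C)$ and $\xi_j\sim N(0,\Sigma_j-C)$, and put $e_j=v+\xi_j$. The vectors $e$ and $e-2v$ have the same law, which belongs to $\cP_A$. Lemma~\ref{lem:shift} gives the matching lower bound.

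Finally, $C\preceq\Sigma_j$ and $\tr(HC)=\tr(H\Sigma_j)$ together force $C=\Sigma_j$. In that case $\Sigma_j\preceq\Sigma_i$ for all $i$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:adapt}]
The first bound follows from $\sqrt n\|\widehat\theta_\tau-\widehat\theta\|_H\le\tau$, from \eqref{eq:dom}, and from Minkowski's inequality applied to the weak limit points of $e_{n,A}$.

For the second, \eqref{eq:dom} shows that $\sqrt n(\widehat\theta-\theta_0)$ is tight. Hence $\widehat A=A_0$ with probability tending to one, and $\sqrt n(\check\theta-\theta_0)=W_{A_0}e_{n,A_0}+o_p(1)$. By the definition of the projection,
\[
\sqrt n\|\widehat\theta_\tau-\check\theta\|_H=\big(\sqrt n\|\check\theta-\widehat\theta\|_H-\tau\big)_+\le\big(\|W_{A_0}e_{n,A_0}\|_H+\|e_{n,A}\|_{K_A^\star}-\tau\big)_++o_p(1).
\]
So $\sqrt n\|\widehat\theta_\tau-\theta_0\|_H$ is bounded by a sequence that converges weakly to $\|W_{A_0}Z\|_H+(D-\tau)_+$. Minkowski's inequality gives the stated bound. The last assertion holds because $\E D^2<\infty$.
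\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Lemma~\ref{lem:shift} gives $\rho_G\ge\gamma_m$ for every $m$.

\emph{Step 1: pairs.} For $B=A_i\cap A_j$,
\begin{equation}\label{eq:diff}
v_j-v_i=W_B(e_B-v_i)-W_B(e_B-v_j).
\end{equation}
Under the constraints in \eqref{eq:gamma}, this gives $\E\|v_i-v_j\|_H^2\le4\tr(HV_B)$. Combining this with
\begin{equation}\label{eq:var}
\sum_i\|v_i-\bar v\|_H^2=\frac1{2m}\sum_{i\ne j}\|v_i-v_j\|_H^2,
\end{equation}
we obtain $\gamma_m\le2(1-1/m)\max_{A,A'}\tr(HV_{A\cap A'})$.

Equality holds for $m=2$. Indeed, let $B=A\cap A'$, and take $e_A\sim N(0,\Gamma_A)$, $v_1=0$ and $v_2=2W_Be_B$. As in the proof of Corollary~\ref{cor:comp}(i), $e_B-v_2\sim N(0,\Gamma_B)$. Generate $e_{A'\setminus A}-v_2$ from the Gaussian conditional law given $e_B-v_2$, so that $e_{A'}-v_2\sim N(0,\Gamma_{A'})$, and set any remaining blocks to zero. This is feasible in \eqref{eq:gamma} and has value $\tr(HV_B)$. The first sentence of the theorem follows.

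\emph{Step 2: dual matrices with small eigenvalues.} Fix a list $\mathbf a=(A_1,\dots,A_m)$. For $z=(e,v_1,\dots,v_m)$, define matrices $T_i$ and $Q\succeq0$ by
\[
T_iz=\Gamma_{A_i}^{-1/2}(e_{A_i}-v_i),\qquad z^\top Qz=\sum_i\|v_i-\bar v\|_H^2 .
\]
By \eqref{eq:gamma},
\begin{equation}\label{eq:primal}
\tr(QC)\le m\gamma_m\quad\text{whenever }C\succeq0\text{ and }T_iCT_i^\top\preceq I\text{ for all }i.
\end{equation}
For $B=A_i\cap A_j$ and $u\in\R^{d|A_i|}$, we have
\[
\|W_Bu_B\|_H^2\le\Lambda\,u_B^\top\Gamma_B^{-1}u_B\le\Lambda\,u^\top\Gamma_{A_i}^{-1}u .
\]
So \eqref{eq:diff} and \eqref{eq:var} give
\begin{equation}\label{eq:crude}
Q\preceq2\Lambda\sum_iT_i^\top T_i .
\end{equation}

Now let $C\succeq0$ be arbitrary. Put $B_i=C^{1/2}T_i^\top T_iC^{1/2}$ and
\[
\delta=\sum_i\tr(B_i-I)_+=\sum_i\tr(T_iCT_i^\top-I)_+ .
\]
Let $P$ be the orthogonal projection onto the span of all eigenvectors of the $B_i$ whose eigenvalues exceed $1+1/m$. Then $\operatorname{rank}P\le m\delta$, and $(I-P)B_i(I-P)\preceq(1+1/m)I$ for every $i$. Hence \eqref{eq:primal} applies to $C^{1/2}(I-P)C^{1/2}/(1+1/m)$ and gives
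\[
\tr\{QC^{1/2}(I-P)C^{1/2}\}\le(m+1)\gamma_m .
\]
By \eqref{eq:crude} and $B_i\preceq I+(B_i-I)_+$,
\[
\tr(QC^{1/2}PC^{1/2})\le2\Lambda\sum_i\tr(B_iP)\le2\Lambda(m\operatorname{rank}P+\delta)\le\beta\delta,\qquad\beta:=2\Lambda(m^2+1).
\]
Adding these bounds gives $\tr(QC)-\beta\delta\le(m+1)\gamma_m$. Equivalently, for every $C\succeq0$,
\[
\min_{0\preceq M_i\preceq\beta I}\Big[\tr(QC)+\sum_i\tr\{M_i(I-T_iCT_i^\top)\}\Big]\le(m+1)\gamma_m .
\]
The bracket is continuous and affine in each of $C$ and $(M_i)$. Both range over convex sets, and the set of $(M_i)$ is compact. By the minimax theorem of \citet{sion}, one choice $(M_i^{\mathbf a})$ works for all $C\succeq0$. Taking $C=0$, and then arbitrarily large multiples of any $C$, yields
\begin{equation}\label{eq:dual}
0\preceq M_i^{\mathbf a}\preceq\beta I,\qquad\sum_i\tr M_i^{\mathbf a}\le(m+1)\gamma_m,\qquad Q\preceq\sum_iT_i^\top M_i^{\mathbf a}T_i .
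\end{equation}

\emph{Step 3: the certificate.} With $g=\Gamma_A^{-1/2}u$, define
\[
\Psi_A(u)=(1+1/m)^2\gamma_m+\max_{(\mathbf a,i):\,A_i=A}\big\{g^\top M_i^{\mathbf a}g-(1+1/m)\tr M_i^{\mathbf a}\big\}.
\]
The maximum has $mN^{m-1}\le(2N)^m$ terms. For any list $\mathbf a$ and any $z$, \eqref{eq:dual} gives
\[
\sum_i\Psi_{A_i}(e_{A_i}-v_i)\ge m(1+1/m)^2\gamma_m+z^\top Qz-(1+1/m)(m+1)\gamma_m=z^\top Qz .
\]
By Lemma~\ref{lem:comp}(ii), $\Phi=\frac m{m-1}\Psi$ is a certificate.

\emph{Step 4: the risk.} Let $g$ be centred Gaussian with covariance at most $I$, and let $0\preceq M\preceq\beta I$. Then $g^\top Mg$ is a weighted sum of independent $\chi_1^2$ variables. The weights lie in $[0,\beta]$ and sum to at most $\tr M$. For $t=1/\{2\beta(m+1)\}$,
\[
\log\E\exp(t\,g^\top Mg)\le\frac{t\tr M}{1-2t\beta}=t(1+1/m)\tr M .
\]
Bound the exponential of the maximum by the sum of the exponentials and apply Jensen's inequality. The expected maximum in $\Psi_A(e_A)$ is then at most $t^{-1}m\log(2N)$. By \eqref{eq:path}, the risk of $f_\Phi$ is at most
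\[
\frac{(m+1)^2}{m(m-1)}\gamma_m+\frac{4m^2(m^2+1)(m+1)}{m-1}\Lambda\log(2N).
\]
For $m\ge2$ the two coefficients are at most $1+7/m$ and $15m^4$. The final assertion follows by letting $m\to\infty$ slowly enough that $m^4\Lambda\log(2N)/\gamma_2\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}]
By Lemmas~\ref{lem:pool} and~\ref{lem:comp}(i), for every realisation of $(e,A)$,
\[
\|f_K(\theta+e)-\theta\|_H^2\le\sum_j\|e_j\|_{H_j}^2\mathbf 1\{j\in A\}.
\]
Taking expectations gives the upper bound.

The semidefinite dual of the minimisation over $(H_j)$ is
\[
\max\Big\{\sum_{A,A'}\tr(HC_{AA'}):\ C_{AA'}\succeq0,\ \sum_{A,A':\,j\in A\cap A'}C_{AA'}\preceq\Sigma_j\text{ for all }j\Big\},
\]
where the sums are over ordered pairs. Both programs are strictly feasible, so their values are equal and attained.

Take an optimal $(C_{AA'})$. Draw $(A,A')$ uniformly from $\cA^2$, and then draw $v\sim N(0,N^2C_{AA'})$. Set $e_j=v$ for $j\in A\cap A'$, $e_j=0$ for $j\in A\setminus A'$, and $e_j=2v$ otherwise. Then $e_j-2v$ equals $-v$ on $A\cap A'$ and $0$ on $A'\setminus A$. The dual constraints show that the laws of $(e,A)$ and $(e-2v,A')$ both belong to $\cP^\circ$. By Lemma~\ref{lem:shift}, every pool has worst-case risk at least $\E\|v\|_H^2=\sum_{A,A'}\tr(HC_{AA'})$.
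\end{proof}

\end{document}
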